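\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nL}{n_{\mathcal{L}}}
\newcommand{\nN}{n_{\mathrm{nn}}}
\newcommand{\fnn}{f_{\mathrm{nn}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On Codimension and the Sample Inefficiency of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training guarantees correct labels only in balls around the data. Khoury and Hadfield-Menell proved that on a $k$-dimensional manifold in $\R^d$ it can require $2^{k/2}$ times as many samples as a nearest neighbor classifier to guarantee robustness. They attributed the inefficiency to high codimension, but this gap does not depend on $d$. We prove that the worst-case gap is exponential in the codimension, and we determine exactly when this can happen. With the classes at distance $2$ and Euclidean perturbations of size $\epsilon<1$, we show (1) that for every $1\le k\le d-2$ there is a $k$-manifold on which four samples suffice for nearest neighbors, while ball-based training needs at least $2^{d/2}$, (2) that the largest possible gap is $\left(\Theta(1)(1-\epsilon)^{-1/4}\right)^{d}$ for large $d$, and (3) that the reach of the manifold has two sharp thresholds, both in closed form. Above the larger one the gap is bounded independently of $d$. Between them it can be exponential in $d$, but the two sample sizes are polynomially related, with an exponent that we determine to within $\pm1$. Below the smaller one, a constant sample size for nearest neighbors is compatible with an exponential one for ball-based training.

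\textbf{keywords:} adversarial training, nearest neighbors, codimension, reach, sample complexity
\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to err by very small changes to their inputs \citep{Szegedy14}. The standard defense is adversarial training, which fits the model to the worst point in a ball around each training sample \citep{Goodfellow15,Madry18}. A robust model, however, must also be correct near the points that were never sampled. How many samples does it take before correctness on the balls implies this?

\citet{Khoury18} posed the question geometrically. Their data lie on a $k$-dimensional manifold $\M\subset\R^d$, and a classifier is robust if it is correct on the tube of radius $\epsilon$ around $\M$. Write $\nL$ for the number of samples that a ball-based learner $\LL$ needs to guarantee robustness, and $\nN$ for the number that a nearest neighbor classifier needs. Their separation theorem (Theorems 2 and 4 of that paper) gives $\nL/\nN\ge 2^{k/2}$ for two parallel $k$-flats. They propose the \emph{codimension} $d-k$ as the cause. Yet the ratio computed in their proof is at most $2^k$ however large $d$ is. For curves it is at most $2$.

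We strengthen their theorem in three steps. First, we replace the dimension of the manifold by the dimension of the embedding space. For every $1\le k\le d-2$ we construct a $k$-manifold with $\nN\le4$ and
\[
\frac{\nL}{\nN}\ \ge\ \max\left\{2,\frac{1}{2\sqrt{1-\epsilon}}\right\}^{(d-2)/2}.
\]
Second, we show that this is optimal up to a constant in the base and an additive constant in the exponent. Whenever each point is at distance $2$ from the other class, as it is for the parallel flats, the ratio is at most $(81/\sqrt{1-\epsilon})^{d/2}$.

Third, we ask whether a large gap needs a badly folded manifold. Suppose that $\M$ has reach at least $\tau$, and define
\begin{equation}\label{eq:thresholds}
\tau_1=\sqrt{1-\frac{\epsilon\left(\epsilon+\sqrt{\epsilon^2+8}\right)}{4}},
\qquad
\tau_2=\sqrt{\frac{2-2\epsilon}{2-\epsilon}}.
\end{equation}
For fixed $k,\tau,\epsilon$ and growing $d$, we prove that there are three regimes.
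\begin{center}
\begin{tabular}{lll}
\hline
Reach & Holds for every manifold & Holds for some manifold\\
\hline
$\tau\ge\tau_2$ & $\nL/\nN\le O(1/\tau)^{k/2}$ & $\nL/\nN\ge\Omega(1/\tau)^{k/2}$\\
$\tau_1<\tau<\tau_2$ & $\nL=O(\nN^{s+1})$ & $\nL=\Omega(\nN^{s-1})$ and $\nL/\nN\ge e^{\Omega(d)}$\\
$\tau<\tau_1$ & $\nL/\nN\le e^{O(d)}$ & $\nN=O(1)$ and $\nL\ge e^{\Omega(d)}$\\
\hline
\end{tabular}
\end{center}
Here $s=s(\tau,\epsilon)>2$ is given by Equation~\ref{eq:s}. When $\epsilon=1/2$ the thresholds are about $0.761$ and $0.816$. In particular, exponential gaps occur on curves whose reach is well above the size of the perturbation.

\section{Related Work}

The problem comes from the study of adversarial examples, and most of our tools come from high-dimensional geometry.

\subsection{Adversarial Examples}

The closest work is \citet{Khoury18}, from which we take the model of the data, the learner $\LL$, and the comparison with nearest neighbors. The same gap appears in \citet{Khoury19} as motivation for training in Voronoi cells. We know of no later improvement of it. Those papers also contain volume bounds that depend on the codimension. These bounds concern balls with the same radius as the tube, and for fixed $k$ they are polynomial in $d$.

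\citet{Wang18} and \citet{Bhattacharjee20} study when nearest neighbor rules become robust in the large sample limit. \citet{Hagai24} give robustness guarantees for one nearest neighbor on separated classes and compare it experimentally with adversarial training. \citet{Schmidt18} and \citet{Bhattacharjee21} separate robust learning from standard learning, whereas we separate two robust learners. \citet{Montasser19} construct hypothesis classes on which every proper robust learner fails. In the present setting there is no hypothesis class, and the obstruction lies in the shape of the data.

Our guarantee for nearest neighbors is a version, for the whole tube, of the \emph{selective subsets} of \citet{Ritter75}. See \citet{Flores20} for bounds on the size of selective subsets of finite sets.

\subsection{Reach and High-Dimensional Geometry}

The reach was introduced by \citet{Federer59}. We use its consequences for curvature \citep{Niyogi08} and for geodesic distance \citep{Boissonnat19}. The net in Section~\ref{sec:upper} adapts the method of \citet{Dudley74} and \citet{Bronshtein75} for approximating convex bodies, using the parametrization of monotone maps due to \citet{Minty62}.

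The curves in Section~\ref{ssec:small} are random Fourier feature maps \citep{Rahimi07}. Their kernel satisfies the sign condition familiar from sphere packing bounds \citep{Cohn03}. The reach of a trigonometric curve was estimated by \citet{Eftekhari15}, and that of randomly embedded manifolds by \citet{Adler18}. Section~\ref{ssec:middle} uses Maurey's sampling argument \citep{Pisier81}, the packing bound of \citet{Rankin55}, the set systems of \citet{Kautz64}, and the lemma of \citet{Johnson84}.

\section{The Geometry of Sampling Guarantees}
\label{sec:setup}

All norms are Euclidean and $0<\epsilon<1$ throughout. A data manifold is a union $\M=\M_1\cup\M_2\subset\R^d$ of two class manifolds. Each is a nonempty compact smooth $k$-manifold without boundary, not necessarily connected. In the theorems $k\ge1$. Finite sets, the case $k=0$, appear only as a step in one construction. For a set $A$ we write $A^\epsilon=\{q:\dist(q,A)\le\epsilon\}$. A finite set $Y$ is a $\delta$-\emph{cover} of $A$ if $A\subset Y^\delta$.

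We assume that every data manifold is \emph{evenly separated}, meaning that
\[
\dist(a,\M_{3-i})=2\qquad\text{for all }a\in\M_i,\ i=1,2.
\]
After scaling, the parallel flats and concentric spheres of \citet{Khoury18} satisfy this equation. Some such assumption is needed to make the comparison meaningful. Without it we could add a huge and very distant sphere to one class, at a cost of one sample for nearest neighbors and arbitrarily many for balls of a fixed radius. With it, the distance from \emph{every} point of $\M$ to the decision axis, the set of points equidistant from the two classes, is exactly $1$. So nothing is gained by adapting the radius to the sample.

A classifier is \emph{robust} if it outputs $i$ on all of $\M_i^\epsilon$ for $i=1,2$. For a finite training set $X\subset\M$ let $X_i=X\cap\M_i$. The learner $\LL$ gives the label of each sample to the unit ball around it, and promises nothing elsewhere. Accordingly, $X$ \emph{certifies} $\LL$ if
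\begin{equation}\label{eq:certL}
\dist(q,X_i)\le1\qquad\text{for all }q\in\M_i^\epsilon,\ i=1,2.
\end{equation}
We say that $X$ \emph{certifies} the nearest neighbor classifier $\fnn$ if
\begin{equation}\label{eq:certN}
\dist(q,X_i)<\dist(q,\M_{3-i})\qquad\text{for all }q\in\M_i^\epsilon,\ i=1,2.
\end{equation}
Equivalently, $\fnn$ is robust on $X$ and on every larger training set, however ties are broken. Let $\nL(\M)$ and $\nN(\M)$ be the smallest sizes of certifying sets.

Condition~\ref{eq:certN} is the standard applied in the proofs of \citet{Khoury18}, where a sample of the other class may be placed in the worst position. On their flats it forces the covering radius $2\sqrt{1-\epsilon}$ that they use. It also rules out a trivial gap: two perfectly aligned samples make $\fnn$ robust on large parallel flats, but one further sample can destroy this.

The \emph{reach} of $\M$ is its distance to its medial axis, the set of points with more than one nearest point on $\M$. Even separation forces the reach to be at most $1$, so we always take $0<\tau\le1$. By \citet[Theorem 4.18]{Federer59}, the reach is at least $\tau$ if and only if
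\begin{equation}\label{eq:federer}
\dist(y-x,T_x\M)\le\frac{\|y-x\|^2}{2\tau}\qquad\text{for all }x,y\in\M,
\end{equation}
where $T_x\M$ is the tangent space. This inequality is automatic when $\|y-x\|\ge2\tau$. Hence $\M$ has reach at least $\tau$ whenever both classes do.

\section{A Gap That Is Exponential in the Codimension}
\label{sec:gap}

Our first result needs only two connected classes, each a deformed sphere.

\begin{theorem}\label{thm:gap}
Let $1\le k\le d-2$. Each of the following holds for some $k$-dimensional data manifold $\M\subset\R^d$ whose classes are diffeomorphic to spheres.
\begin{enumerate}
\item We have $\nN(\M)\le4$ and
\[
\nL(\M)\ge4\max\left\{2,\frac{1}{2\sqrt{1-\epsilon}}\right\}^{(d-2)/2}.
\]
\item Every training set that contains a point of each class certifies $\fnn$, and
\[
\nL(\M)\ge4\max\left\{\frac76,\frac{1}{3\sqrt{1-\epsilon}}\right\}^{(d-2)/2}.
\]
\end{enumerate}
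\end{theorem}

Theorem~\ref{thm:gap} follows from Lemmas~\ref{lem:outward} and \ref{lem:stack}. We place each class on a sphere. An outward perturbation then leaves the ball around any sample that is not very close. It does much less harm to $\fnn$, because it also moves away from the other class.

\begin{lemma}\label{lem:outward}
Suppose that $\M_i$ lies on a sphere of radius $\rho$ and that $X$ certifies $\LL$. Then for every $a\in\M_i$ there is $x\in X_i$ with $\|a-x\|^2\le(1-\epsilon^2)/(1+\epsilon/\rho)$.
\end{lemma}
\begin{proof}
Let $o$ be the center and let $q=a+\epsilon(a-o)/\rho\in\M_i^\epsilon$. For $x$ on the sphere, $2\ip{a-o}{a-x}=\|a-x\|^2$. So $\|q-x\|^2=\epsilon^2+(1+\epsilon/\rho)\|a-x\|^2$, and this is at most $1$ for some $x\in X_i$.
\end{proof}

Let $S\subset\R^{m+1}$ be the $m$-sphere of radius $\rho$ centered at the origin. For a submanifold $K\subset S$, let $\M(K)\subset\R^{m+2}$ have the classes $K\times\{1\}$ and $K\times\{-1\}$. It is evenly separated. Put
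\[
u=\frac{1-\epsilon^2}{\rho(\rho+\epsilon)}.
\]

\begin{lemma}\label{lem:stack}
The manifolds $\M(K)$ have the following properties.
\begin{enumerate}
\item Let $Y_1,Y_2\subset K$ be $\delta$-covers of $S$, where $\delta^2+\epsilon\delta^4/(8\rho^2)\le4(1-\epsilon)$. Then $(Y_1\times\{1\})\cup(Y_2\times\{-1\})$ certifies $\fnn$.
\item Let $1\le k\le m$ and $\beta>0$, and suppose that $u<2$ and $u(1-u/4)<1/\beta$. Then there is a submanifold $K\subset S$, diffeomorphic to the $k$-sphere and containing two antipodal points, such that $\nL(\M(K))\ge4\beta^{m/2}$. If $k=m$ we may take $K=S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), by symmetry it is enough to consider $q=(w,h)\in\M_1^\epsilon$. Then $(\|w\|-\rho)^2+(h-1)^2\le\epsilon^2$. Write $w=\|w\|\hat w$ with $\hat w$ a unit vector. Every $y\in S$ satisfies
\begin{equation}\label{eq:polar}
\|w-y\|^2=(\|w\|-\rho)^2+\frac{\|w\|}{\rho}\,\|\rho\hat w-y\|^2.
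\end{equation}
In particular $\dist(q,\M_2)^2\ge(\|w\|-\rho)^2+(h+1)^2$. Choose $y\in Y_1$ within $\delta$ of $\rho\hat w$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|q-(y,1)\|^2-\dist(q,\M_2)^2
&\le\frac{\|w\|\delta^2}{\rho}-4h
=\delta^2-4+\frac{\delta^2}{\rho}(\|w\|-\rho)-4(h-1)\\
&\le\delta^2-4+\epsilon\sqrt{16+\delta^4/\rho^2}
<\delta^2-4+4\epsilon+\frac{\epsilon\delta^4}{8\rho^2}\le0.
\end{align*}

For (2), define $\alpha\in(0,\pi/2)$ by $2(1-\cos\alpha)=u$, so that $\sin^2\alpha=u(1-u/4)$. Choose $\eta>0$ with $\alpha+\eta\le\pi/2$ and $\sin^2(\alpha+\eta)\le1/\beta$. Take a finite set $Z\subset S$ that contains an antipodal pair and comes within angle $\eta$ of every point of $S$. If $k=m$ let $K=S$. Otherwise $m\ge2$. The diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points of any fixed length \citep{Michor94}. So some diffeomorphism of $S$ carries a great $k$-sphere to a submanifold $K\supset Z$.

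Suppose that $X$ certifies $\LL$. By Lemma~\ref{lem:outward}, the caps of angle $\alpha$ around the projection of $X_i$ cover $K$. Hence the caps of angle $\alpha+\eta$ cover $S$. A cap of angle $\phi\le\pi/2$ occupies at most a fraction $\frac12\sin^m\phi$ of $S$, because
\[
\int_0^\phi\sin^{m-1}t\,dt=\int_0^{\sin\phi}\frac{y^{m-1}\,dy}{\sqrt{1-y^2}}\le\sin^m\phi\int_0^1\frac{y^{m-1}\,dy}{\sqrt{1-y^2}}.
\]
Therefore $|X_i|\ge2\beta^{m/2}$ for both classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We apply Lemma~\ref{lem:stack} with $m=d-2$.

For (1) take $\rho^2=8(1-\epsilon)/(4+\epsilon)$. An antipodal pair is a $\delta$-cover of $S$ with $\delta^2=2\rho^2$, and $\delta^2+\epsilon\delta^4/(8\rho^2)=4(1-\epsilon)$. So $\nN\le4$. Next, $1/\rho\ge(2-2\epsilon)^{-1/2}\ge\epsilon+1/2$, since a convex function lies above its tangent at $\epsilon=1/2$. Thus
\[
\frac1u=\frac{8(1+\epsilon/\rho)}{(4+\epsilon)(1+\epsilon)}\ge\frac{8+4\epsilon+8\epsilon^2}{4+5\epsilon+\epsilon^2}>\frac74,
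\]
where the last step holds because $25\epsilon^2-19\epsilon+4$ has no real root. It follows that $u(1-u/4)<24/49<1/2$. Since $\rho+\epsilon\ge1$, the same formula gives $1/u\ge4/(5\rho)>1/(2\sqrt{1-\epsilon})$. So both values in the maximum are admissible choices of $\beta$.

For (2) take $\rho^2=2(1-\epsilon)/(2+\epsilon)$. Any single point is a $\delta$-cover of $S$ with $\delta=2\rho$, and again $\delta^2+\epsilon\delta^4/(8\rho^2)=4(1-\epsilon)$. Now $1/\rho\ge(1-\epsilon)^{-1/2}\ge1+\epsilon/2$, so
\[
\frac1u=\frac{2(1+\epsilon/\rho)}{(2+\epsilon)(1+\epsilon)}\ge\frac{2+2\epsilon+\epsilon^2}{2+3\epsilon+\epsilon^2}>\frac56.
\]
Hence $u(1-u/4)<21/25<6/7$. Finally $\rho+\epsilon\ge1$ gives $1/u>1/(3\rho)\ge1/(3\sqrt{1-\epsilon})$.
\end{proof}

Part (1) gives a ratio of at least $2^{k/2}\cdot2^{(d-k-2)/2}$. The first factor is the bound stated by \citet{Khoury18}, and the second is the contribution of the codimension. Part (2) shows that the exponential gap does not depend on how we count the samples of $\fnn$. They may be chosen well, drawn at random, or picked by an adversary, while $\LL$ is always given its best training set.

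\section{A Matching Upper Bound}
\label{sec:upper}

The base of the exponential in Theorem~\ref{thm:gap} grows like $(1-\epsilon)^{-1/4}$. We now show that this is the right order. We start with a necessary condition for $\fnn$, which is also the source of the threshold $\tau_2$ in Equation~\ref{eq:thresholds}.

\begin{lemma}\label{lem:necessary}
If $X$ certifies $\fnn$, then $\dist(a,X_i)<2\tau_2$ for every $a\in\M_i$.
\end{lemma}
\begin{proof}
Choose $b\in\M_{3-i}$ with $\|a-b\|=2$ and let $q=a+\frac\epsilon2(b-a)\in\M_i^\epsilon$. There is $x\in X_i$ with $\|q-x\|<\|q-b\|=2-\epsilon$. Since $\|x-b\|\ge2$,
\[
(2-\epsilon)^2>\|q-x\|^2=\left(1-\frac\epsilon2\right)\|x-a\|^2+\frac\epsilon2\|x-b\|^2-\epsilon(2-\epsilon)\ge\left(1-\frac\epsilon2\right)\|x-a\|^2+\epsilon^2.
\]
This rearranges to $\|x-a\|^2<8(1-\epsilon)/(2-\epsilon)=4\tau_2^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every data manifold $\M\subset\R^d$ satisfies
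\[
\nL(\M)\le\left(\frac{81}{\sqrt{1-\epsilon}}\right)^{d/2}\nN(\M).
\]
\end{theorem}
\begin{proof}
Let $X$ certify $\fnn$ and put $\eta=(1-\epsilon)^{1/4}$. For $x\in X_i$ let $A$ be the set of points of $\M_i$ at distance at most $2\tau_2$ from $x$. By Lemma~\ref{lem:necessary} these sets cover $\M$. So it suffices to cover $A^\epsilon$ by $(9/\eta)^d$ unit balls centered in $A$.

For each $q\in A^\epsilon$ choose a nearest point $\pi(q)\in A$, and set
\[
\Phi(q)=(q-x)+\frac{\pi(q)-x}{2\tau_2}.
\]
Then $\|\Phi(q)\|\le\epsilon+2\tau_2+1\le4$. By comparing volumes, a maximal $\eta$-separated subset of $\Phi(A^\epsilon)$ has at most $(1+8/\eta)^d\le(9/\eta)^d$ points. Pick a preimage $q'$ of each, and use the points $\pi(q')$ as centers.

Given $q\in A^\epsilon$, some chosen $q'$ has $\|\Phi(q)-\Phi(q')\|\le\eta$. Write $p=\pi(q)$ and $p'=\pi(q')$. We use first $\|q'-p\|\ge\|q'-p'\|$ and then $4\ip{v}{v'}\le\|v+v'\|^2$ to get
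\begin{align*}
\|q-p'\|^2-\|q-p\|^2&\le\|q-p'\|^2-\|q-p\|^2+\|q'-p\|^2-\|q'-p'\|^2\\
&=2\ip{q-q'}{p-p'}\le\tau_2\|\Phi(q)-\Phi(q')\|^2\le\tau_2\eta^2.
\end{align*}
Now $\tau_2\eta^2=(1-\epsilon)\sqrt{2/(2-\epsilon)}\le1-\epsilon^2$ and $\|q-p\|\le\epsilon$. Hence $\|q-p'\|\le1$.
\end{proof}

The proof uses no smoothness, so it applies to any evenly separated pair of compact sets.

\section{The Reach Decides When Codimension Matters}
\label{sec:reach}

When $k<d-2$, the construction in Section~\ref{sec:gap} gives no control on the reach. We now restrict attention to manifolds of reach at least $\tau$. It is convenient to write
\[
\theta=1-\frac{\tau^2}{2},\qquad\zeta=\frac{1-\tau^2}{\epsilon}=\frac{2\theta-1}{\epsilon}.
\]
The equation $\zeta=\sqrt\theta$ is quadratic in $\sqrt\theta$, with positive root $(\epsilon+\sqrt{\epsilon^2+8})/4<1$. The equation $\zeta=\theta$ is linear in $\theta$. Solving both shows that
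\begin{equation}\label{eq:signs}
\zeta-\sqrt\theta\ \text{ has the sign of }\ \tau_1-\tau,\qquad\zeta-\theta\ \text{ has the sign of }\ \tau_2-\tau,
\end{equation}
and that $\sqrt{1-\epsilon}<\tau_1<\tau_2<1$.

\subsection{Large Reach Removes the Codimension}
\label{ssec:large}

At scales below twice its reach, a manifold has $k$-dimensional covering numbers. Let $C_0$ be the absolute constant in the precise statement, Lemma~\ref{lem:cover} of Appendix~\ref{app:aux}, and put $C_1=8C_0^2$.

\begin{lemma}\label{lem:refine}
Let $\M$ have reach at least $\tau$. Let $Y\subset\M$ be a finite set with $\dist(a,Y)<2\min\{\tau,\tau_2\}$ for all $a\in\M$. Then $\nL(\M)\le(C_1/\tau)^{k/2}|Y|$.
\end{lemma}
\begin{proof}
Let $D=2\min\{\tau,\tau_2\}$ and $\delta^2=(1-\epsilon^2)/(1+\epsilon/\tau)$. Then
\[
\frac{D^2}{\delta^2}\le\frac{8(1+\epsilon/\tau)}{(2-\epsilon)(1+\epsilon)}\le\frac8\tau.
\]
Applying Lemma~\ref{lem:cover} at each point of $Y$ gives a $\delta$-cover $X\subset\M$ of $\M$ of the stated size. Let $q\in\M_i^\epsilon$ and let $p$ be a nearest point of $\M_i$, so that $q-p$ is normal to $\M$ at $p$. Choose $x\in X$ within $\delta$ of $p$. It lies in $\M_i$ because $\delta<2$. By Equation~\ref{eq:federer},
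\[
\|q-x\|^2=\|q-p\|^2-2\ip{q-p}{x-p}+\|x-p\|^2\le\epsilon^2+(1+\epsilon/\tau)\delta^2=1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:large}
Let $\tau\ge\tau_2$. Every $k$-dimensional data manifold of reach at least $\tau$, in any dimension $d$, satisfies $\nL/\nN\le(C_1/\tau)^{k/2}$. There is such a manifold in $\R^{k+2}$ with $\nL/\nN\ge(C_1\tau)^{-k/2}$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:necessary} and \ref{lem:refine}. For the lower bound take $\M(S)$, where $S$ is the $k$-sphere of radius $\rho=\tau$, and let $\delta=\sqrt{1-\epsilon}\le\tau$. Two open balls of radius $2\tau$ centered on $S$ contain $S$. So Lemma~\ref{lem:cover} and Lemma~\ref{lem:stack}(1) give $\nN\le4(2C_0\tau/\delta)^k$. Since $\tau+\epsilon\ge1$ we have $u<2\delta^2/\tau\le2$, and Lemma~\ref{lem:stack}(2) gives $\nL\ge4(\tau/(2\delta^2))^{k/2}$. The ratio is at least $(8C_0^2\tau)^{-k/2}$.
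\end{proof}

\subsection{Small Reach Allows Constant Against Exponential}
\label{ssec:small}

Below $\tau_1$ we recover the behavior of Theorem~\ref{thm:gap}. The main ingredient is a very long curve on the unit sphere whose reach is almost $1/\sqrt2$. We construct it in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
Let $0<\eta<1$, let $N$ be sufficiently large in terms of $\eta$, and let $L=e^{\eta^2N/16}$. There is a smooth constant speed embedding $g$ of the circle $\R/L\Z$ into the unit sphere of $\R^{2N}$ with the following properties. The mean of $g$ is $0$, its image has reach at least $\sqrt{(1-\eta)/2}$, and $\ip{g(t)}{g(t')}\le\eta$ whenever $t$ and $t'$ are at distance at least $1$ in $\R/L\Z$.
\end{lemma}

We say that $X$ certifies $\fnn$ \emph{with slack} $\mu>0$ if $\dist(q,X_i)^2\le\dist(q,\M_{3-i})^2-\mu$ for all $q\in\M_i^\epsilon$ and both $i$. Slack lets us raise the dimension of an example by taking its product with a sphere (Lemma~\ref{lem:product}).

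We will use the following identity several times. If $\|a-b\|=2$ and $x$ is a random point with mean $z$, then for every vector $v$
\begin{equation}\label{eq:average}
\E\|a+v-x\|^2-\|a+v-b\|^2=\E\|a-x\|^2-4+2\ip{v}{b-z}.
\end{equation}

\begin{theorem}\label{thm:small}
Let $\tau<\tau_1$. There are $c,C>0$, depending only on $\tau$ and $\epsilon$, such that whenever $d-k\ge C$ there is a $k$-dimensional data manifold $\M\subset\R^d$, with connected classes and reach at least $\tau$, for which
\[
\nN(\M)\le C^k\qquad\text{and}\qquad\nL(\M)\ge e^{c(d-k)}.
\]
When $k=1$, a set of $n$ independent uniform samples from each class certifies $\fnn$ with probability at least $1-C/n$.
\end{theorem}
\begin{proof}
Increasing $\tau$ only strengthens the statement, so assume $\tau^2\ge1-\epsilon$. Fix $\rho$ with $\sqrt2\tau<\rho<\sqrt2\tau_1$ and put
\[
\eta=1-\frac{2\tau^2}{\rho^2},\qquad\mu=2-\rho^2-\epsilon\sqrt{4-\rho^2}.
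\]
Equation~\ref{eq:signs}, applied at $\rho/\sqrt2$, shows that $\mu>0$. Let $N=\lfloor(d-k-3)/2\rfloor$ and take $g$ from Lemma~\ref{lem:curve}. In $\R^{2N}\times\R^2\times\R$ define
\[
\N_1=\{(\rho g(t),0,0):t\in\R/L\Z\},\qquad\N_2=\{(0,y,\sqrt{4-2\rho^2}):\|y\|=\rho\}.
\]
Any two points of different classes are at distance exactly $2$. Both curves have reach at least $\tau$. Let $o_i$ be the mean of $\N_i$. Then $o_i$ is at distance $\rho$ from every point of $\N_i$ and at distance $\sqrt{4-\rho^2}$ from every point of $\N_{3-i}$.

Draw $n$ independent uniform samples from $\N_i$ and let $z$ be their mean. Apply Equation~\ref{eq:average} with $x$ uniform among these samples, $a\in\N_i$, $b\in\N_{3-i}$ and $\|v\|\le\epsilon$. Since $\E\|a-x\|^2=2\rho^2-2\ip{a-o_i}{z-o_i}$, the right side is at most
\[
2\rho^2-4+2\epsilon\sqrt{4-\rho^2}+2(\rho+\epsilon)\|z-o_i\|\le-2\mu+5\|z-o_i\|.
\]
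So the samples certify $\fnn$ with slack $\mu$ provided that $\|z-o_i\|\le\mu/5$ for both classes. The expected value of $\|z-o_i\|^2$ is $\rho^2/n\le2/n$. By Markov's inequality the failure probability is at most $100/(n\mu^2)$. In particular there is such a set whose size depends only on $\mu$.

Now suppose that $X$ certifies $\LL$. By Lemma~\ref{lem:outward}, every point of $\N_1$ has a sample at squared distance at most $1-\epsilon^2<4\tau^2$. Points whose parameters are at least $1$ apart have squared distance at least $2\rho^2(1-\eta)=4\tau^2$. So every parameter is within $1$ of the parameter of a sample, and $|X|\ge L/2$.

Lemma~\ref{lem:product} with $l=k-1$ now gives the required manifold in $\R^d$. For $k=1$ it only appends zero coordinates, which preserves every certifying set.
\end{proof}

\subsection{A Polynomial Regime Between the Thresholds}
\label{ssec:middle}

It remains to show that neither threshold can be moved. For $\tau_1<\tau<\tau_2$ we have $\theta<\zeta<\sqrt\theta$ by Equation~\ref{eq:signs}. Define
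\begin{equation}\label{eq:s}
s=s(\tau,\epsilon)=\frac{1-\zeta^2}{\theta-\zeta^2},\qquad\text{so that}\qquad(1-\zeta^2)\left(1-\frac1s\right)=1-\theta=\frac{\tau^2}2.
\end{equation}
Since $1-1/s>(1-\theta)/(1-\theta^2)>1/2$, we have $s>2$. The function $s$ is continuous in $\tau$ and tends to infinity as $\tau$ decreases to $\tau_1$.

\begin{theorem}\label{thm:polyupper}
Let $\tau_1<\tau<\tau_2$. There is $C=C(\tau,\epsilon)$ such that every $k$-dimensional data manifold of reach at least $\tau$, in any dimension $d$, satisfies
\[
\nL\le C^k\,\nN^{\lfloor s\rfloor+1}.
\]
\end{theorem}
\begin{proof}
Let $j=\lfloor s\rfloor+1$ and define $\nu>0$ by $1+\nu=(1-1/j)/(1-1/s)$. Let $X$ certify $\fnn$. Among the points of $\M$ at distance at least $2\tau$ from $X$, choose a maximal set $F$ with pairwise distances at least $2\tau$. Every point of $\M$ is at distance less than $2\tau$ from $X\cup F$. By Lemma~\ref{lem:refine} it is enough to prove that $|F|\le|X|^j/\nu$.

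We first show that each $a\in F$ is close to an average of $j$ samples. Say $a\in\M_i$, and choose $b\in\M_{3-i}$ with $\|a-b\|=2$. Consider the quantity in Equation~\ref{eq:average} as a function of $v$, with $\|v\|\le\epsilon$, and of the distribution of $x$ on $X_i$. It is affine in each argument. For every $v$ some point mass makes it negative, by Condition~\ref{eq:certN}. By compactness and the minimax theorem, one distribution makes it negative for every $v$. For that distribution, with mean $z$,
\[
\E\|a-x\|^2+2\epsilon\|b-z\|<4.
\]
In particular the variance $\E\|x-z\|^2$ is less than $4$. Write it as $4(1-w^2)$ with $0<w\le1$. Then $\|b-z\|^2=\E\|b-x\|^2-4(1-w^2)\ge4w^2$, and therefore
\[
4\tau^2\le\E\|a-x\|^2=\|a-z\|^2+4(1-w^2)<4-4\epsilon w.
\]
It follows that $w<\zeta$ and $\|a-z\|^2<4w(w-\epsilon)$. The second inequality also gives $w>\epsilon$.

Let $\bar x$ be the average of $j$ independent copies of $x$. Then
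\[
\E\|a-\bar x\|^2=\|a-z\|^2+\frac{4(1-w^2)}j<4\left(w^2-\epsilon w+\frac{1-w^2}{j}\right).
\]
Since $j\ge2$, the last expression is increasing in $w$ for $w>\epsilon$. By Equation~\ref{eq:s}, its value at $w=\zeta$ is
\[
4\tau^2-4(1-\zeta^2)(1-1/j)=2\tau^2(1-\nu).
\]
So some average of $j$ samples is within squared distance $2\tau^2(1-\nu)$ of $a$.

There are at most $|X|^j$ such averages. If one average $\bar x$ serves $h\ge1$ distinct points $a_1,\dots,a_h\in F$, then
\[
4\tau^2h(h-1)\le\sum_{r,r'}\|a_r-a_{r'}\|^2\le2h\sum_r\|a_r-\bar x\|^2\le4\tau^2h^2(1-\nu).
\]
Hence $h\le1/\nu$, and $|F|\le|X|^j/\nu$.
\end{proof}

Thus Theorem~\ref{thm:small} fails for every $\tau>\tau_1$. Our last result shows that Theorem~\ref{thm:large} fails for every $\tau<\tau_2$, and that the exponent in Theorem~\ref{thm:polyupper} is nearly exact.

\begin{theorem}\label{thm:polylower}
Let $\tau_1<\tau<\tau_2$ and let $r=\lceil s\rceil-1\ge2$. There are $c,C>0$, depending only on $\tau$ and $\epsilon$, such that whenever $d-k\ge C$ there are a number $p\ge e^{c(d-k)}$ and a $k$-dimensional data manifold $\M\subset\R^d$ of reach at least $\tau$ with
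\[
\nN(\M)\le C^kp\qquad\text{and}\qquad\nL(\M)\ge p^{r}.
\]
\end{theorem}
\begin{proof}
Since $s>r$, we can fix $\tau'\in(\tau,\tau_2)$ whose parameters $\theta',\zeta',s'$ satisfy $s'>r$. Note that $1/2<\theta'<\theta$ and $2\theta'-\epsilon\zeta'=1$. Put $\ell=r-1$. Below we choose an integer $j>\ell$ and a number $P\in(0,1]$ in terms of $\ell$ and $\theta'$ alone.

Let $p\ge j$ be prime and let $I=\{1,\dots,j\}\times\mathbb F_p$. Each of the $p^r$ polynomials $f$ over $\mathbb F_p$ of degree at most $\ell$ has a graph $G_f\subset I$ of size $j$. The graphs of two distinct polynomials share at most $\ell$ elements. Take orthonormal vectors $e_0$ and $e_\iota$ for $\iota\in I$, and define
\[
x_\iota=\sqrt{1-P}\,e_0+\sqrt P\,e_\iota,\qquad z_f=\frac1j\sum_{\iota\in G_f}x_\iota.
\]
Then $1-\|z_f\|^2=P(1-1/j)$. We claim that $j$, $P$ and unit vectors $a_f$ can be chosen so that
\begin{enumerate}
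\item[(i)] any two members of the family $(x_\iota),(a_f)$ have inner product at most $\theta'$, and
\item[(ii)] $\ip{a_f}{z_f}=\theta'$ and $\|z_f\|<\zeta'$.
\end{enumerate}

If $\ell\ge2$, take $j=\ell^2$ and $P=(1-\theta')\ell/(\ell-1)<1$. Let $u_f=\ell^{-1}\sum_{\iota\in G_f}e_\iota$ and $a_f=\sqrt{1-P}\,e_0+\sqrt P\,u_f$. The vectors $e_\iota$ and $u_f$ are unit vectors with pairwise inner products at most $1/\ell$. Since $1-P+P/\ell=\theta'$, we obtain (i), and also $\ip{a_f}{z_f}=\theta'$. Because $s'-1>\ell$,
\[
1-\|z_f\|^2=(1-\theta')\left(1+\frac1\ell\right)>(1-\theta')\left(1+\frac1{s'-1}\right)=1-\zeta'^2.
\]

If $\ell=1$, take $j=\lceil\theta'^{-2}\rceil\ge2$, so that $1\le j\theta'^2\le1+\theta'$. Let $P=(1-\theta'^2)j/(j-1)\le1$. Then $\|z_f\|=\theta'<\zeta'$, and $a_f=z_f/\theta'$ satisfies (ii). For (i), distinct $x_\iota$ have inner product $1-P\le\theta'^2$. Also $\ip{a_f}{x_\iota}\le(1-P+P/j)/\theta'=\theta'$, and for $f\ne f'$
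\[
\ip{a_f}{a_{f'}}\le\frac{1-P+P/j^2}{\theta'^2}=1-\frac{1-\theta'^2}{j\theta'^2}\le\theta'.
\]
This proves the claim.

Next we reduce the dimension to $m=d-k-1$. By \citet{Johnson84}, any $n\ge2$ unit vectors can be replaced by unit vectors in $\R^m$, changing every inner product by at most $\eta$, provided that $m\ge C'\eta^{-2}\log n$ for an absolute constant $C'$. Apply this to the at most $2p^r$ vectors $x_\iota$ and $a_f$. We keep their names, and we still let $z_f$ be the average of the $x_\iota$ over $G_f$. Both $\ip{a_f}{z_f}$ and $\|z_f\|^2$ are averages of inner products. So there are $\eta,\nu>0$, independent of $p$, such that the new vectors have pairwise inner products at most $\theta$ and
\[
2\ip{a_f}{z_f}-\epsilon\|z_f\|\ge1+\nu\qquad\text{for all }f.
\]
If $c$ is small and $d-k$ is large, any prime $p$ between $e^{c(d-k)}$ and $2e^{c(d-k)}$ meets the requirements. One exists by Bertrand's postulate.

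Let $\N_1$ consist of all the points $2x_\iota$ and $2a_f$, and let $\N_2=\{0\}$. This finite set is evenly separated. Distances within $\N_1$ are at least $\sqrt{8(1-\theta)}=2\tau$, so the reach is at least $\tau$. Since $4\tau^2>1-\epsilon^2$, Lemma~\ref{lem:outward} shows that a set certifying $\LL$ contains all of $\N_1$. Thus $\nL(\N)\ge p^r$.

On the other hand, let $X$ consist of $0$ and the $jp$ points $2x_\iota$. If $q=2a_f+v$ with $\|v\|\le\epsilon$, then
\[
\frac1j\sum_{\iota\in G_f}\|q-2x_\iota\|^2-\|q\|^2=4-4\ip{q}{z_f}\le-4\nu.
\]
Every other point of the tube is within $\epsilon$ of a sample of its own class, and at least $2-\epsilon$ from the other class. So $X$ certifies $\fnn$ with slack $4\min\{\nu,1-\epsilon\}$. Lemma~\ref{lem:product} with $l=k$ completes the proof.
\end{proof}

For fixed $k$, the ratio $\nL/\nN$ in Theorem~\ref{thm:polylower} is at least $C^{-k}e^{c(d-k)}$. Together with Theorem~\ref{thm:large}, this shows that \emph{the gap over manifolds of reach at least $\tau$ is bounded independently of the codimension if and only if $\tau\ge\tau_2$}. Since $s\to\infty$ at $\tau_1$, Theorems~\ref{thm:polyupper} and \ref{thm:polylower} likewise show that \emph{$\nL$ is bounded by a polynomial in $\nN$, independently of the codimension, if and only if $\tau>\tau_1$}.

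\section{Conclusion}

High codimension can make ball-based training exponentially less sample efficient than nearest neighbors, even for curves. This confirms the explanation proposed by \citet{Khoury18} for manifolds whose reach may fall below $\tau_2$. For reach at least $\tau_2$, the gap between the two guarantees is controlled by the intrinsic dimension alone.

Like theirs, our lower bounds concern what correctness on balls guarantees, and a particular trained network may do better outside the balls. We have treated only the Euclidean norm and two evenly separated classes. The manifolds in Theorem~\ref{thm:polylower}, unlike those in Theorems~\ref{thm:gap} and \ref{thm:small}, have many components, and we have not shown that $\tau_2$ remains sharp for connected classes. The exact exponent between the thresholds also remains open.

\appendix

\section{Auxiliary Results}
\label{app:aux}

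The first lemma is a standard volume comparison. We include it because we need it up to the full radius $2\tau$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0\ge1$ with the following property. Let $\M$ be a compact smooth $k$-manifold without boundary of reach at least $\tau$, let $y\in\M$, and let $\delta>0$ and $0<D\le2\tau$. Then $A=\{a\in\M:\|a-y\|<D\}$ has a $\delta$-cover consisting of at most $(C_0\max\{1,D/\delta\})^k$ points of $A$.
\end{lemma}
\begin{proof}
If $\delta\ge D$ take $\{y\}$. Otherwise take a maximal subset of $A$ with pairwise distances greater than $\delta$. It is a $\delta$-cover, and we bound its size.

By \citet[Theorem 1]{Boissonnat19}, two points of $\M$ at Euclidean distance $t<2\tau$ are at geodesic distance at most $2\tau\arcsin(t/(2\tau))\le\pi t/2$. So the chosen points are within geodesic distance $\pi D$ of each other. The geodesic balls of radius $\delta/2$ around them are disjoint. Take the one of least volume. The concentric geodesic ball of radius $4D$ contains all of them.

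The second fundamental form of $\M$ has norm at most $1/\tau$ \citep[Proposition 6.1]{Niyogi08}. By the Gauss equation, all sectional curvatures are at least $-2/\tau^2$. The Bishop--Gromov inequality therefore bounds the number of chosen points by
\[
\frac{\int_0^{4D}\sinh^{k-1}(\sqrt2\,t/\tau)\,dt}{\int_0^{\delta/2}\sinh^{k-1}(\sqrt2\,t/\tau)\,dt}\le\left(\frac{\sinh(8\sqrt2)}{8\sqrt2}\right)^{k-1}\left(\frac{8D}{\delta}\right)^k.
\]
For $k=1$ the same bound follows by comparing lengths.
\end{proof}

\begin{lemma}\label{lem:product}
Let $\N\subset\R^m$ be a data manifold, possibly finite, of reach at least $\tau$. Suppose that $X$ certifies $\fnn$ on $\N$ with slack $\mu$. Let $0\le l<d-m$. Let $\Sigma\subset\R^{d-m}$ be a round unit $l$-sphere centered at the origin if $l\ge1$, and let $\Sigma=\{0\}$ if $l=0$. Then $\M=\N\times\Sigma$ is evenly separated, has reach at least $\tau$, and satisfies
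\[
\nN(\M)\le\left(1+\sqrt{8/\mu}\right)^{l+1}|X|,\qquad\nL(\M)\ge\nL(\N).
\]
\end{lemma}
\begin{proof}
Even separation is immediate. Both factors have reach at least $\tau$. So the normal component of a chord $(\Delta_1,\Delta_2)$ has squared length at most $(\|\Delta_1\|^4+\|\Delta_2\|^4)/(4\tau^2)$, which gives Equation~\ref{eq:federer} for $\M$. Since $\N_i^\epsilon\times\Sigma\subset\M_i^\epsilon$, a set that certifies $\LL$ on $\M$ projects to one that certifies $\LL$ on $\N$.

By comparing volumes, $\Sigma$ has a $\sqrt{\mu/2}$-cover $Y\subset\Sigma$ with at most $(1+\sqrt{8/\mu})^{l+1}$ points. Let $(q,v)\in\M_i^\epsilon$. Then $q\in\N_i^\epsilon$ and $\|v\|<2$. Equation~\ref{eq:polar}, applied to the projection of $v$ onto the span of $\Sigma$, gives $\dist(v,Y)^2<\dist(v,\Sigma)^2+\mu$. For $l=0$ this inequality is trivial. Adding $\dist(q,X_i)^2\le\dist(q,\N_{3-i})^2-\mu$ shows that $X\times Y$ certifies $\fnn$.
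\end{proof}

\section{Long Curves of Large Reach}
\label{app:curve}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The probability density $\psi(\omega)=\omega^2e^{-\omega^2/2}/\sqrt{2\pi}$ has characteristic function
\[
\kappa(t)=(1-t^2)e^{-t^2/2}.
\]
Draw $\omega_1,\dots,\omega_N$ independently from $(2\pi/L)\Z$ with probabilities proportional to $\psi$. Define
\[
g(t)=\frac1{\sqrt N}\left(\cos\omega_jt,\ \sin\omega_jt\right)_{j\le N},\qquad\kappa_N(t)=\frac1N\sum_j\cos\omega_jt,\qquad\lambda_N=\frac1N\sum_j\omega_j^2.
\]
The curve $g$ has period $L$, lies on the unit sphere, and has constant speed $\sqrt{\lambda_N}$. Its mean is $0$ because no frequency is $0$. Also $\ip{g(t)}{g(t')}=\kappa_N(t-t')$.

A chord with parameter difference $t$ has squared length $2(1-\kappa_N(t))$. Its tangential component at either end has squared length $\kappa_N'(t)^2/\lambda_N$. Let $H_N=2(1-\kappa_N)-(\kappa_N')^2/\lambda_N$. By Equation~\ref{eq:federer}, it suffices to show that the following hold with probability tending to $1$ as $N\to\infty$:
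\begin{enumerate}
\item[(a)] $\kappa_N\le\eta$ on $[1,L/2]$;
\item[(b)] $\kappa_N<1$ and $H_N/(1-\kappa_N)^2\le2/(1-\eta)$ on $(0,L/2]$.
\end{enumerate}

\emph{Convergence near the origin.} Fix $i\le5$ and $t$. The derivative $\kappa_N^{(i)}(t)$ is an average of independent variables of bounded variance. Their common mean is a ratio of Riemann sums, which converges to $\kappa^{(i)}(t)$ as $L\to\infty$. So $\kappa_N^{(i)}(t)\to\kappa^{(i)}(t)$ in probability. The Lipschitz constant of $\kappa_N^{(i)}$ is at most $N^{-1}\sum_j|\omega_j|^{i+1}$, which converges in probability to a finite limit for the same reason. Hence $\kappa_N\to\kappa$ in $C^5[-1,1]$ in probability. In particular $\lambda_N=-\kappa_N''(0)\to3$.

\emph{Long chords.} Poisson summation gives
\[
\E\,\kappa_N(t)=\frac{\sum_{n\in\Z}\kappa(t+nL)}{(2\pi/L)\sum_{\omega\in(2\pi/L)\Z}\psi(\omega)}.
\]
For $t\in[1,L/2]$ we have $|t+nL|\ge1$ for all $n$, so this expectation is at most $0$. By Hoeffding's inequality, $\kappa_N(t)>\eta/2$ has probability at most $e^{-\eta^2N/8}$. Take an $(\eta/4)$-cover of $[1,L/2]$ by at most $2L/\eta$ of its points. Since $L=e^{\eta^2N/16}$, a union bound shows that $\kappa_N\le\eta/2$ at all of them with probability tending to $1$. With probability tending to $1$ we also have $|\kappa_N'|\le\sqrt{\lambda_N}\le2$ everywhere. This proves (a). It also proves (b) on $[1,L/2]$, because $H_N\le2(1-\kappa_N)$.

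\emph{Short chords.} Let $H=2(1-\kappa)-(\kappa')^2/3$. We first check that $H\le2(1-\kappa)^2$ on $[0,1]$, which is equivalent to $2\kappa(1-\kappa)\le(\kappa')^2/3$. Put $y=t^2$. Using $e^{y/2}\le1+y/2+y^2/4$,
\begin{align*}
2e^{y}\kappa(1-\kappa)&=2(1-y)(e^{y/2}-1+y)\le y(1-y)\left(3+\frac y2\right)\\
&\le y(3-2y)\le\frac{y(3-y)^2}{3}=\frac{e^y(\kappa')^2}{3}.
\end{align*}
Both $H_N$ and $H$ are even, and both vanish at $0$ together with their second derivatives. Moreover $H_N\to H$ in $C^4[-1,1]$ in probability. By Taylor's theorem, $H_N(t)/t^4\to H(t)/t^4$ uniformly on $(0,1]$, in probability. In the same way $(1-\kappa_N(t))/t^2\to(1-\kappa(t))/t^2$ uniformly, and this limit is at least $1$. So with probability tending to $1$ we have $\kappa_N<1$ on $(0,1]$, and $H_N/(1-\kappa_N)^2$ converges uniformly there to $H/(1-\kappa)^2\le2$. Since $2<2/(1-\eta)$, this proves (b).
\end{proof}

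\end{document}
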